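\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent{\bf Proof}.\ }{\hfill$\Box$\medskip}

\newcommand{\HG}{{\cal H}}
\newcommand{\G}{{\cal G}}
\newcommand{\nodes}{\mathit{nodes}}
\newcommand{\edges}{\mathit{edges}}
\newcommand{\fhw}{\mathit{fhw}}
\newcommand{\ghw}{\mathit{ghw}}
\newcommand{\hw}{\mathit{hw}}
\newcommand{\val}{\mathit{val}}
\newcommand{\anc}{\mathit{anchor}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\gin}{\mathit{in}}
\newcommand{\gout}{\mathit{out}}
\newcommand{\Ring}{\mathit{Ring}}

\begin{document}
\begin{frontmatter}

\title{Fractional Hypertree Width Is NP-Hard to Approximate within Factor Two, for Every Large Fixed Width}
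\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Structural decomposition methods evaluate a conjunctive query, or a constraint satisfaction problem, along a tree of subproblems. The worst-case size of these subproblems is governed by the fractional width of the tree. Minimizing this width is NP-hard, so tractable methods approximate it, usually in time polynomial for each fixed width. This leaves open whether ever more powerful methods can approach the optimum.

The paper shows that they cannot, unless P${}={}$NP. For every fixed $k\geq 16$, it is NP-hard to distinguish hypergraphs of generalized hypertree width at most $k$ from hypergraphs of fractional hypertree width at least $2k-15$. This holds even if the input supplies the decomposition tree and one location in it for each variable. For that \emph{anchored} problem we give a polynomial-time 2-approximation, so its approximation threshold is exactly two.

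The general problem turns out to be strictly harder. For every sufficiently large fixed $k$, the gap extends to $(2+10^{-8})k$. Hence, unless P${}={}$NP, every polynomial-time decomposition method loses more than a square in worst-case subproblem size on some queries of bounded width. The exact threshold of the general problem is not determined.
\end{abstract}

\begin{keyword}
Structural Decomposition Methods \sep Conjunctive Queries \sep Fractional Hypertree Width \sep Tree Projections \sep Hardness of Approximation
\end{keyword}
\end{frontmatter}

\section{Introduction}

We ask how good a decomposition of a conjunctive query can be if it has to be found in polynomial time. The question concerns only the query hypergraph, so the results apply equally to constraint satisfaction and to the homomorphism problem.

\subsection{Decompositions and Their Cost}

A structural method replaces a query by an equivalent acyclic one. It arranges sets of variables, called bags, in a tree and computes one relation for each bag. If the input relations have at most $N$ tuples, the relation of a bag may need $N^{\rho^*}$ tuples, where $\rho^*$ is the fractional edge cover number of the bag, and it never needs more~\cite{AGM,GM}. The best exponent that a single tree can guarantee is thus the \emph{fractional hypertree width} $\fhw$. Restricting covers to be integral gives the \emph{generalized hypertree width} $\ghw$.

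For both notions, deciding whether the width is at most $k$ is NP-hard already for $k=2$~\cite{GLPR}. One therefore uses restricted decompositions that can be found in polynomial time for each fixed $k$. The standard ones are hypertree decompositions~\cite{GLS}, whose width $\hw$ is at most $3\cdot\ghw+1$~\cite{AGG}.

\subsection{Islands of Tractability}

Several works enlarge the classes of queries that can be decomposed efficiently at a given width. Examples are subedge-based methods~\cite{GMS}, the greedy decompositions of Greco and Scarcello~\cite{GS}, and soft hypertree decompositions~\cite{Soft}. Greco and Scarcello stress that each saving in width lowers the exponent of query evaluation, and they ask how far their method remains from $\ghw$. Behind this lies a question about all such methods: can the optimal exponent be approached in polynomial time? For bounded width, the answer is positive on hypergraphs with bounded multi-intersections~\cite{GLPR}.

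A lower bound for integral covers would not settle this question, because a bag with an expensive integral cover may have a cheap fractional one. We prove lower bounds in which the good case has cheap \emph{integral} covers and the bad case has no cheap \emph{fractional} ones.

\begin{itemize}
\item[$\blacktriangleright$] We consider the \emph{anchored} problem, where the tree is given together with one bag in which each variable must occur. It has a polynomial-time 2-approximation, with no bound on the width (Theorem~\ref{thm:lp}).

\item[$\blacktriangleright$] For every fixed $k\geq16$, we show that it is NP-hard to distinguish $\ghw\leq k$ from $\fhw\geq 2k-15$, even when the tree and the anchors are given (Theorem~\ref{thm:two}). So the factor two is optimal for the anchored problem, unless P${}={}$NP.

\item[$\blacktriangleright$] For every sufficiently large fixed $k$, we show that it is NP-hard to distinguish $\ghw\leq k$ from $\fhw>(2+10^{-8})k$ (Theorem~\ref{thm:beyond}). The constant is not optimized. It excludes a 2-approximation and separates the general problem from the anchored one.
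\end{itemize}

\noindent\textbf{Organization.} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:anchored} gives the algorithm. Sections~\ref{sec:two} and~\ref{sec:beyond} prove the two lower bounds. Section~\ref{sec:app} draws consequences for decomposition methods. Related work and open questions are discussed in Sections~\ref{sec:related} and~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Hypergraphs and Tree Decompositions.} A hypergraph $\HG$ has a set $\nodes(\HG)$ of \emph{nodes} and a set $\edges(\HG)$ of hyperedges, and each node lies in some hyperedge. Two nodes are adjacent if they share a hyperedge. A \emph{tree decomposition} $\langle T,\chi\rangle$ assigns a \emph{bag} $\chi(p)\subseteq\nodes(\HG)$ to each \emph{vertex} $p$ of a tree $T$. Each hyperedge must lie in some bag, and the bags containing any given node must form a subtree. We use two standard properties.
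\begin{itemize}
\item[(P1)] Pairwise intersecting subtrees have a common vertex. In particular, any set of pairwise adjacent nodes lies in some bag.
\item[(P2)] The bags meeting a connected set of nodes form a subtree.
\end{itemize}

\noindent\textbf{Fractional and Generalized Hypertree Width.} A \emph{fractional cover} of a set $S$ of nodes gives nonnegative weights to hyperedges so that those containing any given node of $S$ weigh at least $1$ in total. Its minimum total weight is $\rho^*(S)$. The \emph{fractional width} of $\langle T,\chi\rangle$ is $\max_p\rho^*(\chi(p))$, and $\fhw(\HG)$ is the minimum over all tree decompositions. Allowing only the weights $0$ and $1$ defines $\ghw(\HG)\geq\fhw(\HG)$.

\medskip\noindent\textbf{Label Cover.} An instance $\Phi$ is a bipartite graph $(X,W,E)$ with alphabets $\Sigma,\Gamma$ and a map $\pi_{xw}:\Sigma\to\Gamma$ for each $xw\in E$. Labelings $\alpha:X\to\Sigma$ and $\beta:W\to\Gamma$ satisfy $xw$ if $\pi_{xw}(\alpha(x))=\beta(w)$. The largest fraction of edges that can be satisfied together is $\val(\Phi)$.

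\begin{theorem}[\cite{ALMSS,Raz}]\label{thm:lc}
For every $\delta>0$ there are fixed alphabets $\Sigma,\Gamma$ for which it is NP-hard to distinguish $\val(\Phi)=1$ from $\val(\Phi)<\delta$.
\end{theorem}

For a nonnegative function $\mu$ on a finite set, $\mu(S)$ denotes its sum over $S$, and $|\mu|$ its total sum.

\section{Decompositions over a Given Tree}\label{sec:anchored}

We begin with the algorithm, which also explains where the factor two comes from.

\begin{definition}\em
An \emph{anchored instance} is a hypergraph $\HG$, a tree $T$, and a map $\anc$ from $\nodes(\HG)$ to the vertices of $T$. Its solutions are the tree decompositions $\langle T,\chi\rangle$ with $Y\in\chi(\anc(Y))$ for every node $Y$.
\end{definition}

\begin{theorem}\label{thm:lp}
Given an anchored instance, a solution whose fractional width is at most twice the minimum over all solutions can be computed in polynomial time.
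\end{theorem}

\begin{proof}
Take variables $y_{Y,p}\in[0,1]$ and $\gamma_p(e)\geq0$, and minimize $K$ under the following linear constraints:
\begin{itemize}
\item[(i)] $y_{Y,\anc(Y)}=1$, and $y_{Y,p}$ does not increase as $p$ moves away from $\anc(Y)$;
\item[(ii)] $y_{Y,q}+y_{Z,p}\geq1$ whenever $Y,Z$ are adjacent and $p,q$ are consecutive, in this order, on the path from $\anc(Y)$ to $\anc(Z)$;
\item[(iii)] $\sum_{e\ni Y}\gamma_p(e)\geq y_{Y,p}$ and $|\gamma_p|\leq K$.
\end{itemize}
The indicator vector of any solution, with its covers, is feasible. In particular, (ii) holds because a bag containing $Y$ and $Z$ lies on one of the two sides of the edge $pq$.

From an optimal point, let $\chi(p)=\{Y\mid y_{Y,p}\geq1/2\}$. By (i), each node occupies a subtree containing its anchor. For adjacent $Y,Z$, let $p$ be the last vertex whose bag contains $Y$ on the path from $\anc(Y)$ to $\anc(Z)$. Either $p=\anc(Z)$ or (ii) applies, and in both cases $Z\in\chi(p)$. By (P1), every hyperedge lies in a bag. Finally, $2\gamma_p$ covers $\chi(p)$.
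\end{proof}

\begin{example}\label{ex:pairs}\em
For each $S\subseteq\Gamma$, take two adjacent nodes $u_S,v_S$. For each $b\in\Gamma$, take the hyperedges $L_b=\{u_S\mid b\notin S\}$ and $R_b=\{v_S\mid b\in S\}$. Between a bag holding all the $u_S$ and a bag holding all the $v_S$, every bag must meet every pair. A label $b$ gives such a bag at cost $2$, namely $L_b\cup R_b$. A probability distribution $\lambda$ on $\Gamma$ gives one at cost $4$: take $v_S$ if $\lambda(S)\geq1/2$ and $u_S$ otherwise, and put weight $2\lambda(b)$ on $L_b$ and on $R_b$. Our reduction makes an unsatisfiable instance pay this doubled price at many scales at once.\hfill$\lhd$
\end{example}

\section{Hardness up to Factor Two}\label{sec:two}

\subsection{Priced Hypergraphs}

It is convenient to separate the hyperedges that must be covered from those that may be used in covers, as is done for tree projections~\cite{GoSh,GS}.

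\begin{definition}\em
A \emph{priced hypergraph} is a hypergraph $\G$ with an indexed family of its hyperedges, called \emph{carriers}, and an integer $c\geq1$. Nodes in no carrier are \emph{loose}. A \emph{decomposition} $\langle T,\chi,\gamma\rangle$ is a tree decomposition of $\G$ together with, for each $p$, a fractional cover $\gamma_p$ by carriers of the non-loose nodes of $\chi(p)$. The cost of $p$ is $|\gamma_p|$ plus $1/c$ for each loose node in $\chi(p)$. The cost of the decomposition is the largest cost of a vertex. It is \emph{integral} if all weights are $0$ or $1$.
\end{definition}

\begin{lemma}\label{lem:blow}
Fix integers $c,g\geq1$ and a number $K'\geq1$. From a priced hypergraph $\G$ one can build in polynomial time a hypergraph $\HG$ such that:
\begin{itemize}
\item[\em(1)] if $\G$ has an integral decomposition of cost at most $K$, then $\ghw(\HG)\leq gcK$;
\item[\em(2)] if all decompositions of $\G$ cost at least $K'$, then $\fhw(\HG)\geq gcK'-1/2$.
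\end{itemize}
\end{lemma}

\begin{proof}
Let $N=\lceil4(gcK')^2\rceil$. Give each non-loose node $N$ copies in each of $gc$ colors, and each loose node $N$ copies in each of $g$ colors. For each carrier or loose node, and each of its colors, its copies of that color form a \emph{large} hyperedge. Add a two-element hyperedge for any two copies whose originals are equal or adjacent.

For (1), replace every node in every bag by all its copies, and cover each color separately.

For (2), take a tree decomposition of $\HG$ of fractional width $\Lambda\leq gcK'$, and let $\xi=1-2\Lambda/N>0$. Let $\chi(p)$ consist of the nodes all of whose copies are in the bag of $p$. Intersections of subtrees are connected, so (P1) shows that this is a tree decomposition of $\G$.

Consider the $N$ copies, in one color, of a node of $\chi(p)$. They receive at most $2\Lambda$ in total from two-element hyperedges, and they all lie in the same large hyperedges. Those large hyperedges therefore weigh at least $\xi$. Sum the weights of each carrier over its colors and divide by $gc\xi$. (If several indices name the same set, assign its weight to one of them.) This covers the non-loose nodes, while each loose node accounts for a further weight of at least $g\xi$ in $\HG$. Hence $K'\leq\Lambda/(gc\xi)$, which gives $\Lambda\geq gcK'-1/2$.
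\end{proof}

\subsection{The Construction}

Fix an integer $D\geq4$, and let $\eta=1/(100D)$ and $d=10/\eta$. Given a Label Cover instance $\Phi$ with $X=\{1,\dots,m\}$, we build a priced hypergraph $\G_\Phi$ with $c=1$ and no loose nodes.

\medskip\noindent\textbf{Blocks.} We use words over the letters $0,\dots,m+1$, where $0$ and $m+1$ have no neighbors in $W$. A word is identified with the closed subinterval of $[0,1]$ that it names in base $m+2$. So we may speak of words inside, before, or after one another.

A \emph{block of level $i$}, for $0\leq i<D$, is a word of length $di$. Its \emph{children} are the blocks of level $i+1$ inside it. Blocks of level $D-1$ are called \emph{positions}, and blocks of level at most $D-4$ are \emph{active}. The \emph{registers} of an active block $B$ are the words extending $B$ by fewer than $d$ letters.

\medskip\noindent\textbf{Nodes.} Each level $i$ has two \emph{lanes}, $(i,\mathrm L)$ and $(i,\mathrm R)$. A lane of level $i$ has one \emph{lane node} at every point that is an endpoint of a block of level $i$.

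The \emph{helpers} of an active block $B$ of level $i$ are the six lanes of levels $i+1,i+2,i+3$. For each register $\omega$ of $B$, each $w\in W$, each $S\subseteq\Gamma$, and each helper $\kappa$, there are two nodes
\[u(\omega,w,S,\kappa)\qquad\text{and}\qquad v(\omega,w,S,\kappa).\]
These are the $u$-nodes and the $v$-nodes of $B$.

\medskip\noindent\textbf{Carriers.} Each carrier belongs to one block and to one of the two lanes of its level, and is called left or right accordingly. An inactive block has one left and one right carrier. An active block $B$ has one of each for every child $Bx_1\cdots x_d$ and every $(a_1,\dots,a_d)\in\Sigma^d$. The contents of the carriers are given by three rules.
\begin{itemize}
\item[(C1)] A carrier contains the two nodes of its lane at the endpoints of its block.
\item[(C2)] Let $\omega$ be a register of $B$ and $\kappa$ a helper of $B$. The nodes $u(\omega,w,S,\kappa)$ lie in all carriers of lane $\kappa$ whose block is inside $B$ and before $\omega$. The nodes $v(\omega,w,S,\kappa)$ lie in all those whose block is inside $B$ and after $\omega$.
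\item[(C3)] Consider the two carriers of $B$ with child $Bx_1\cdots x_d$ and labels $a_1,\dots,a_d$. For each $j$, let $\omega_j=Bx_1\cdots x_{j-1}$. The left carrier contains $u(\omega_j,w,S,\kappa)$ unless $x_jw\in E$ and $\pi_{x_jw}(a_j)\in S$. The right carrier contains $v(\omega_j,w,S,\kappa)$ unless $x_jw\in E$ and $\pi_{x_jw}(a_j)\notin S$.
\end{itemize}

\noindent\textbf{Other hyperedges.} Add the pairs $\{u(\omega,w,S,\kappa),v(\omega,w,S,\kappa')\}$ for all helpers $\kappa,\kappa'$. For each active block $B$ of level $i$, add two more hyperedges. The hyperedge $\In(B)$ consists of the $u$-nodes of $B$ and the lane nodes of levels at least $i$ at the left endpoint of $B$. The hyperedge $\Out(B)$ consists of the $v$-nodes of $B$ and the corresponding lane nodes at its right endpoint.

For fixed $D$, $\Sigma$, and $\Gamma$, the construction takes polynomial time. Each register is meant to store a labeling of $W$, as in Example~\ref{ex:pairs}. Two carriers serve $d$ nested registers at once, and the other registers of the block are covered for free by the helpers.

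\begin{lemma}\label{lem:yes}
If $\val(\Phi)=1$, then $\G_\Phi$ has an integral decomposition of cost at most $2D$ whose tree is the path of positions.
\end{lemma}

\begin{proof}
Let $\alpha,\beta$ satisfy all edges. A lane node occupies the positions of the one or two blocks of its level of which it is an endpoint. Let $\omega$ be a register of $B$, with first position $t^-$ and last position $t^+$. Put $t^*=t^-$ if $\beta(w)\in S$, and $t^*=t^+$ otherwise. Then $u(\omega,w,S,\kappa)$ occupies the positions of $B$ up to $t^*$, and $v(\omega,w,S,\kappa)$ those from $t^*$ on, both including $t^*$.

Each node occupies a subpath, and each pair meets at $t^*$. The first bag of a block $B$ contains its left carriers, and also $\In(B)$ if $B$ is active. The last bag contains its right carriers and, likewise, $\Out(B)$. So this is a tree decomposition.

At a position $t$, choose a left and a right carrier of each of the $D$ blocks containing $t$. For an active block, use the child containing $t$ and the labels $a_j=\alpha(x_j)$, with $a_j$ arbitrary if $x_j\notin X$. Lane nodes are covered by (C1). Suppose that $u(\omega,w,S,\kappa)\in\chi(t)$. If $t$ is before $\omega$, then (C2) covers it. Otherwise $\omega=\omega_j$ for some $j$, and either $\beta(w)\notin S$, or $t=t^-$ and hence $x_j=0$. In both cases (C3) covers it. The $v$-nodes are symmetric.
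\end{proof}

\subsection{Critical Children}

From here through Lemma~\ref{lem:descent}, assume that $\val(\Phi)<\eta^3/50$ and fix a decomposition $\langle T,\chi,\gamma\rangle$ of $\G_\Phi$. For each active block $B$, choose vertices $\gin(B)$ and $\gout(B)$ whose bags contain $\In(B)$ and $\Out(B)$. They are the \emph{gates} of $B$, and we regard them as located at its left and right endpoint. Let $P_B$ be the path from $\gin(B)$ to $\gout(B)$.

Let $C=Bx_1\cdots x_d$ be a child of $B$ with all $x_j\in X$. The set $\Ring(B,C)$ consists of the carriers of $B$, together with the carriers in helpers of $B$ whose block is inside $B$ but not inside $C$. For a vertex $p$, we use the following notation, where weights refer to $\gamma_p$.
\begin{itemize}
\item $\kappa$ is a helper whose carriers in $\Ring(B,C)$ have the least total weight, and $h$ is that weight.
\item $\mu_j(a)$ is the weight of the left carriers of $B$ whose child extends $\omega_jx_j$ and whose $j$-th label is $a$. Right carriers define $\nu_j(a)$ in the same way.
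\item The index $j$ is \emph{clean} if the carriers of $B$ whose child extends $\omega_j$ but not $\omega_jx_j$ weigh at most $\eta$.
\end{itemize}
For every $j$ we have
\begin{equation}\label{eq:ring}
|\mu_j|+|\nu_j|+6h\leq\gamma_p(\Ring(B,C)).
\end{equation}
The sets of carriers in the last item are disjoint for distinct $j$. So, if the ring weighs at most $5$, at least $d/2$ indices are clean. For clean $j$ and $x_jw\in E$, rules (C2) and (C3) give
\begin{equation}\label{eq:cover}
\begin{array}{lcl}
u(\omega_j,w,S,\kappa)\in\chi(p)&\Longrightarrow&\mu_j(\pi_{x_jw}^{-1}(\Gamma\setminus S))\geq1-h-\eta,\\[2pt]
v(\omega_j,w,S,\kappa)\in\chi(p)&\Longrightarrow&\nu_j(\pi_{x_jw}^{-1}(S))\geq1-h-\eta.
\end{array}
\end{equation}

Call a label \emph{heavy} for $\mu$ if its weight is at least $\eta$, and \emph{light} otherwise. Let $\|\mu\|$ be the total weight of the light labels. Put $F(s,t)=st/(s+t)$, with $F(0,0)=0$. This function is nondecreasing in both arguments, and $F(s,t)\leq(s+t)/4$.

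\begin{lemma}\label{lem:knap}
Let $\mu,\nu:\Gamma\to\mathbb R_{\geq0}$ satisfy $\min\{\mu(b),\nu(b)\}<\eta$ for all $b$. For every $\theta\in[0,1]$, some $S\subseteq\Gamma$ has $\mu(\Gamma\setminus S)<(1-\theta)|\mu|+\eta$ and $\nu(S)<\theta|\nu|+\eta$.
\end{lemma}

\begin{proof}
Maximize $\sum_b\mu(b)y_b$ over $y\in[0,1]^\Gamma$ subject to $\sum_b\nu(b)y_b\leq\theta|\nu|$. The constant vector $\theta$ shows that the optimum is at least $\theta|\mu|$. An optimal extreme point has at most one fractional coordinate $b$. Round it up if $\nu(b)<\eta$ and down otherwise, and let $S$ be the support.
\end{proof}

The next lemma is the only place where the low value of $\Phi$ is used. Note that a single child works for \emph{all} vertices of $P_B$.

\begin{lemma}\label{lem:critical}
Every active block $B$ has a child $C=Bx_1\cdots x_d$, with all $x_j\in X$, such that the following holds for every $p\in P_B$. If $\gamma_p(\Ring(B,C))\leq5$, then every clean $j$ satisfies
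\begin{equation}\label{eq:critical}
F(\|\mu_j\|,\|\nu_j\|)>1-h-6\eta.
\end{equation}
In every case, $\gamma_p(\Ring(B,C))\geq4-24\eta$.
\end{lemma}

\begin{proof}
Say that $x\in X$ is \emph{served} at a register $\omega$ of $B$ if there are a vertex $p_x\in P_B$, a helper $\kappa_x$, a multiple $\theta_x\in[0,1]$ of $\eta$, and nonnegative functions $\mu_x,\nu_x$ on $\Sigma$ with $|\mu_x|+|\nu_x|\leq5$, such that for all neighbors $w$ of $x$ and all $S$,
\begin{equation}\label{eq:served}
\begin{array}{lcl}
u(\omega,w,S,\kappa_x)\in\chi(p_x)&\Longrightarrow&\mu_x(\pi_{xw}^{-1}(\Gamma\setminus S))\geq(1-\theta_x)\|\mu_x\|+2\eta,\\[2pt]
v(\omega,w,S,\kappa_x)\in\chi(p_x)&\Longrightarrow&\nu_x(\pi_{xw}^{-1}(S))\geq\theta_x\|\nu_x\|+2\eta.
\end{array}
\end{equation}

We first show that at each register $\omega$ some $x$ is not served. Suppose that all are. Let $x,y$ be neighbors of $w$, possibly equal, with $\theta_x=\theta_y=\theta$ and with $p_x$ not after $p_y$ on $P_B$. For every $S$,
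\begin{equation}\label{eq:either}
u(\omega,w,S,\kappa_x)\in\chi(p_x)\quad\text{or}\quad v(\omega,w,S,\kappa_y)\in\chi(p_y).
\end{equation}
Indeed, some bag contains both nodes. If $q$ is the vertex of $P_B$ nearest to it, the first node occurs all along $P_B$ up to $q$, and the second from $q$ on.

Let $\mu$ and $\nu$ be the images on $\Gamma$ of $\mu_x$ under $\pi_{xw}$ and of $\nu_y$ under $\pi_{yw}$. We claim that
\begin{equation}\label{eq:agree}
\textstyle\sum_b\mu(b)\nu(b)\geq\eta^2.
\end{equation}
Assume not. Let $A$ and $A'$ be the images of the heavy labels of $\mu_x$ and of $\nu_y$. Then $\nu(A)<\eta$, $\mu(A')<\eta$, and $\min\{\mu(b),\nu(b)\}<\eta$ for all $b$. Apply Lemma~\ref{lem:knap} to the images of the light parts of $\mu_x$ and $\nu_y$, obtaining a set $S_0$. The set $S=(S_0\cup A)\setminus A'$ then satisfies
\[\mu(\Gamma\setminus S)<(1-\theta)\|\mu_x\|+2\eta\qquad\text{and}\qquad\nu(S)<\theta\|\nu_y\|+2\eta.\]
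This contradicts \eqref{eq:served} and \eqref{eq:either}, and proves \eqref{eq:agree}.

For each $x$, fix a probability distribution on $\Sigma$ that is pointwise at least $(\mu_x+\nu_x)/5$, and draw $\alpha(x)$ from it. For each $w$, choose a uniform neighbor $y$, draw a fresh label from the distribution of $y$, and let $\beta(w)$ be its image under $\pi_{yw}$. There are at most $2/\eta$ possible values of $\theta$, so two independent uniform neighbors of $w$ have the same value with probability at least $\eta/2$. When they do, their projected labels agree with probability at least $\eta^2/25$, by \eqref{eq:agree}. Thus $\val(\Phi)\geq\eta^3/50$, a contradiction.

Now choose $x_1,\dots,x_d$ in turn, with $x_j$ not served at $\omega_j$. Suppose that \eqref{eq:critical} fails for some $p$ with ring weight at most $5$ and some clean $j$. Let $\theta$ be a multiple of $\eta$ nearest to $\|\mu_j\|/(\|\mu_j\|+\|\nu_j\|)$, or $0$ if the denominator vanishes. Both $(1-\theta)\|\mu_j\|$ and $\theta\|\nu_j\|$ are at most
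\[F(\|\mu_j\|,\|\nu_j\|)+5\eta/2\leq1-h-3\eta.\]
So \eqref{eq:cover} implies \eqref{eq:served}, and $x_j$ is served at $\omega_j$, a contradiction.

Finally, if the ring weighs at most $5$, take a clean $j$. By \eqref{eq:ring} and \eqref{eq:critical}, the ring weighs at least $4(1-h-6\eta)+6h\geq4-24\eta$.
\end{proof}

We fix such a child for each active block and call it \emph{critical}.

\subsection{Adding Up the Levels}

We now follow critical children downward. As long as their paths share a vertex, that vertex pays for all their rings. When the paths part, some bag crosses every finer lane twice, which costs as much.

\begin{fact}\label{fact:cross}
Consider some gates of blocks of level at most $i$, all located in a closed interval $I$. Every bag of the subtree that they span contains, for each lane of level at least $i$, a node of that lane located in $I$.
\end{fact}

\begin{proof}
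The nodes of the lane located in $I$ are connected by (C1), and they meet the bag of each of these gates. Apply (P2).
\end{proof}

\begin{lemma}\label{lem:descent}
Let $B_a$ be an active block of level $a$, and let $B_{i+1}$ be the critical child of $B_i$ for $a\leq i\leq D-4$. There are an integer $n$, with $a<n\leq D-3$, and a vertex $p\in P_{B_a}\cap\dots\cap P_{B_{n-1}}$ with the following properties.
\begin{itemize}
\item[\em(1)] If $n<D-3$, then for some $j$ with $a\leq j<n$, the vertex $p$ lies both on the path from $\gin(B_j)$ to $\gin(B_n)$ and on the path from $\gout(B_n)$ to $\gout(B_j)$.
\item[\em(2)] The carriers of blocks of level at least $a$ that meet $B_a$ weigh at least $(4-24\eta)(D-a-3)$ under $\gamma_p$.
\end{itemize}
\end{lemma}

\begin{proof}
Take the largest $n\leq D-3$ for which $P=P_{B_a}\cap\dots\cap P_{B_{n-1}}$ is nonempty. The sets $\Ring(B_i,B_{i+1})$ are pairwise disjoint, and at a vertex of $P$ those with $i<n$ each weigh at least $4-24\eta$. If $n=D-3$, any $p\in P$ will do.

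Otherwise, $P$ is disjoint from $P_{B_n}$. Let $pp'$ be the first edge of the shortest path from $P$ to $P_{B_n}$. Since $p'\notin P$, some $P_{B_j}$ with $a\leq j<n$ contains $p$ but not $p'$. The edge $pp'$ therefore separates the gates of $B_j$ from those of $B_n$, which proves (1).

By Fact~\ref{fact:cross}, every lane of level at least $n+1$ has two nodes in $\chi(p)$, located in $B_j$ on opposite sides of the interior of $B_n$. No carrier contains both. These lanes thus contribute at least $4(D-1-n)$. The rings with $i\leq n-3$ use only levels up to $n$, and there are at least $n-2-a$ of them. Adding the two contributions gives (2).
\end{proof}

\begin{theorem}\label{thm:two}
For every fixed $k\geq16$, it is NP-hard to distinguish $\ghw(\HG)\leq k$ from $\fhw(\HG)\geq2k-15$. This remains true for anchored instances, where the first case is witnessed by a solution on the given tree and the second concerns all tree decompositions.
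\end{theorem}

\begin{proof}
Let $D=\lfloor k/2\rfloor$, and use Theorem~\ref{thm:lc} with $\delta=\eta^3/50$. Apply Lemma~\ref{lem:blow} to $\G_\Phi$ with $g=1$ and $K'=(4-24\eta)(D-3)$. If $\val(\Phi)=1$, Lemma~\ref{lem:yes} gives $\ghw(\HG)\leq2D\leq k$. If $\val(\Phi)<\delta$, Lemma~\ref{lem:descent} with $a=0$ gives $\fhw(\HG)\geq K'-1/2>4D-13\geq2k-15$.

For the anchored version, take the path of positions. Anchor the copies of a $u$-node at the first position of its block, those of a $v$-node at the last, and those of a lane node at a position containing its point. The decomposition of Lemma~\ref{lem:yes} respects these anchors for every satisfying labeling.
\end{proof}

\section{Hardness beyond Factor Two}\label{sec:beyond}

By Theorem~\ref{thm:lp}, going further requires nodes that cannot be anchored in advance. We add nodes of this kind that make every ring strictly more expensive than $4$. This suffices when the descent of Lemma~\ref{lem:descent} is long, and a separate argument handles short descents.

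Throughout the section, $\varepsilon=10^{-6}$ and $D\geq240000$, so that $24\eta\leq\varepsilon$.

\subsection{Stars}

We extend $\G_\Phi$ to a priced hypergraph $\G^+_\Phi$. For each register $\omega$ of a block $B$, each $x\in X$, each $Q\subseteq\Sigma$, and each helper $\kappa$ of $B$, add two \emph{probes} $\bar u(\omega,x,Q,\kappa)$ and $\bar v(\omega,x,Q,\kappa)$. They enter $\In(B)$, $\Out(B)$, and the carriers of rule (C2) exactly as the $u$-nodes and $v$-nodes of $\omega$ do. In rule (C3), the left carrier contains $\bar u(\omega_j,x,Q,\kappa)$ unless $x_j=x$ and $a_j\in Q$. The right carrier contains $\bar v(\omega_j,x,Q,\kappa)$ unless $x_j=x$ and $a_j\notin Q$.

For each $\omega$, each $x\in X$, and each of the $J=128^{|\Sigma|}$ maps $\varphi:\Sigma\to\{1,\dots,128\}$, add a \emph{star}. This is a hyperedge of $128$ new loose nodes $f_1,\dots,f_{128}$. Put
\[Q_r=\begin{cases}\varphi^{-1}(\{1,\dots,64\}\setminus\{r\})&\text{if }r\leq64,\\ \varphi^{-1}(\{1,\dots,64\}\cup\{r\})&\text{if }r>64.\end{cases}\]
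For every helper $\kappa$, add the pair $\{f_r,\bar v(\omega,x,Q_r,\kappa)\}$ if $r\leq64$, and the pair $\{f_r,\bar u(\omega,x,Q_r,\kappa)\}$ if $r>64$. Finally, set $c=16dJ/\varepsilon$.

A true label needs one node of each star. The doubled distribution of Example~\ref{ex:pairs} will need $64$.

\begin{lemma}\label{lem:yes2}
If $\val(\Phi)=1$, then $\G^+_\Phi$ has an integral decomposition of cost at most $(2+\varepsilon/16)D+1$.
\end{lemma}

\begin{proof}
We extend the decomposition of Lemma~\ref{lem:yes}. Fix a register $\omega$ of $B$ and $x\in X$. Let $t_0$ and $t_1$ be the positions immediately before and immediately after $\omega x$. Both are inside $\omega$. Put $t^*=t_0$ if $\alpha(x)\in Q$, and $t^*=t_1$ otherwise. The probe $\bar u(\omega,x,Q,\kappa)$ occupies the positions of $B$ up to $t^*$, and $\bar v(\omega,x,Q,\kappa)$ those from $t^*$ on. As before, the first and last bags of each block contain the enlarged hyperedges, and the chosen carriers cover the probes.

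For a star with map $\varphi$, let $s=\varphi(\alpha(x))$. The node $f_s$ occupies all positions from $t_0$ to $t_1$. The other nodes occupy only $t_0$ if $s\leq64$, and only $t_1$ otherwise. Every $\bar u$-probe of $(\omega,x)$ is present at $t_0$, and every $\bar v$-probe at $t_1$. If $s\leq64$, then $\alpha(x)\in Q_r$ for all $r\leq64$ other than $s$, so those $\bar v$-probes are present at $t_0$ too. If $s>64$, then $\alpha(x)\notin Q_r$ for all $r>64$ other than $s$, so those $\bar u$-probes are present at $t_1$ too. Hence all new pairs lie in bags.

A position lies inside at most $dD$ words $\omega x$, each contributing $J$ loose nodes. It is $t_0$ for at most one pair $(\omega,x)$, since $\omega x$ is then the next position with its trailing zeros deleted. Likewise, it is $t_1$ for at most one pair. So the loose nodes cost at most $(dD+256)J/c\leq\varepsilon D/16+1$.
\end{proof}

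For the next two lemmas, assume $\val(\Phi)<\eta^3/50$ and fix a decomposition of $\G^+_\Phi$, with gates containing the enlarged sets $\In(B)$ and $\Out(B)$. Deleting the new nodes gives a decomposition of $\G_\Phi$, so Lemmas~\ref{lem:critical} and~\ref{lem:descent} still apply.

\begin{lemma}\label{lem:star}
Let $C$ be the critical child of $B$, and let $p\in P_B$. If $\gamma_p(\Ring(B,C))\leq4+\varepsilon$, then the loose nodes of $\chi(p)$ in stars of registers of $B$ cost at least $\varepsilon$.
\end{lemma}

\begin{proof}
Take a clean $j$, and put $s=|\mu_j|$ and $t=|\nu_j|$. We have $s+t+6h\leq4+\varepsilon$ by \eqref{eq:ring}, and $4F(s,t)>4-4h-\varepsilon$ by \eqref{eq:critical}. These force $s+t>0$. Since $4F(s,t)=s+t-(s-t)^2/(s+t)$, we get
\[2h+\frac{(s-t)^2}{s+t}<2\varepsilon.\]
Thus $h<\varepsilon$, $(s-t)^2<10\varepsilon$, and $s,t\leq2.002$. Moreover $\|\mu_j\|+\|\nu_j\|>4-4h-\varepsilon$, so the heavy labels weigh at most $2\varepsilon$.

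Choose $\varphi$ uniformly at random. For $r\leq64$, each label lies in $Q_r$ independently with probability $63/128$. The $\nu_j$-weight of the light labels in $Q_r$ has mean below $0.986$ and variance at most $\eta$. By Chebyshev's inequality, it exceeds $0.996$ with probability at most $10^4\eta$. The same holds for the $\mu_j$-weight of the light labels outside $Q_r$, when $r>64$. Since $128\cdot10^4\eta<1/2$, at least half of the maps satisfy
\[\nu_j(Q_r)<1-h-\eta\quad(r\leq64),\qquad\mu_j(\Sigma\setminus Q_r)<1-h-\eta\quad(r>64).\]
Fix such a map and its star for $(\omega_j,x_j)$. The count that gave \eqref{eq:cover} shows that $\chi(p)$ contains no probe with helper $\kappa$ adjacent to this star.

Some bag $\chi(q)$ contains the star. As $p\in P_B$, the vertex $p$ lies on the path from $q$ to $\gout(B)$ or on the path from $q$ to $\gin(B)$. In the first case, for each $r\leq64$ the pair $\{f_r,\bar v(\omega_j,x_j,Q_r,\kappa)\}$ meets the bags at both ends of the path. By (P2), $f_r\in\chi(p)$. In the second case, the same argument applies to each $r>64$.

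There are at least $d/2$ clean indices, so these nodes cost at least $(d/2)(J/2)\cdot64/c=\varepsilon$.
\end{proof}

\subsection{Short Descents}

When a block is separated from the main path, it has to be decomposed with one boundary kept in the bags. Each fine lane then costs three rather than two.

\begin{lemma}\label{lem:short}
Suppose that Lemma~\ref{lem:descent}, applied with $a=0$, gives $n\leq D-6$. Then some vertex costs at least $(6-24\eta)(D-n-4)$.
\end{lemma}

\begin{proof}
Let $p$ and $B_j$ be as in Lemma~\ref{lem:descent}(1). Choose children $C_1,C_2$ of $B_n$, in this order, with at least one other child before, between, and after them. For $i=1,2$, let $G_i$ consist of the gates of $C_i$ and of its critical child. Let $G$ consist of $G_1$, $G_2$, and the gates of $B_j$ and $B_n$.

Let $\ell$ be the length, as an interval, of a block of level $n+2$. A critical child uses only letters of $X$, so the locations of any two gates in $G_1\cup G_2$ differ by at least $\ell$. Call a lane \emph{fine} if its level is at least $n+3$. There are $2(D-n-3)$ fine lanes, and their blocks are shorter than $\ell$.

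Apply Lemma~\ref{lem:descent} to $C_i$, obtaining a vertex $q_i$. At $q_i$, the carriers of blocks meeting $C_i$ weigh at least $(4-24\eta)(D-n-4)$. Also, $q_i$ lies on two paths joining disjoint pairs of gates of $G_i$. These are the paths of $C_i$ and its critical child, or, if the descent stops at once, the paths in part (1). Hence no component of $T-q_i$ contains three gates of $G_i$.

The gates of $G$ located before $C_i$ span a subtree, and so do those located after $C_i$. Both subtrees contain $p$. If one of them contains $q_i$, Fact~\ref{fact:cross} puts in $\chi(q_i)$ a node of every fine lane at distance at least $\ell$ from $C_i$. No carrier of a block meeting $C_i$ contains such a node. This adds $2(D-n-3)$ to the weight, and we are done.

We may therefore assume, for $i=1,2$, that one component of $T-q_i$ contains $p$ and all gates of $G\setminus G_i$. Two gates $y_i,y_i'\in G_i$ lie outside that component, where $y_i$ is located before $y_i'$. The path from $p$ to $y_1$ passes through $q_1$. The path from $y_1'$ to $y_2$ passes through $q_1$ and $q_2$. The path from $y_2'$ to $p$ passes through $q_2$. So all three contain the median $z$ of $p,q_1,q_2$, that is, the common vertex of the three paths between them. Consequently, $z$ lies in the subtrees spanned by
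\[\{\gin(B_j),\gin(B_n),y_1\},\qquad\{y_1',y_2\},\qquad\{y_2',\gout(B_n),\gout(B_j)\}.\]
These three sets are located in intervals at mutual distance at least $\ell$. By Fact~\ref{fact:cross}, $\chi(z)$ has three nodes of each fine lane, no two in a common carrier. Hence $z$ costs at least $6(D-n-3)$.
\end{proof}

\begin{theorem}\label{thm:beyond}
There is a constant $k_0$ such that, for every fixed $k\geq k_0$, it is NP-hard to distinguish $\ghw(\HG)\leq k$ from $\fhw(\HG)>(2+10^{-8})k$.
\end{theorem}

\begin{proof}
Put $K=(2+\varepsilon/16)D+1$ and $K'=(4+\varepsilon/4)D-13$. We first show that, if $\val(\Phi)<\eta^3/50$, every decomposition of $\G^+_\Phi$ costs at least $K'$. Take $n$ and $p$ from Lemma~\ref{lem:descent} with $a=0$.

If $n<D/4$, Lemma~\ref{lem:short} gives a vertex of cost at least $4.5D-25\geq K'$.

Otherwise, recall that the bound $(4-24\eta)(D-3)$ at $p$ was obtained by counting at least $n-2$ rings at $4-24\eta$ each. By Lemma~\ref{lem:star}, each of these rings either weighs at least $\varepsilon$ more than this, or comes with loose nodes costing at least $\varepsilon$. The loose nodes of different blocks are distinct. So $p$ costs at least $(4-24\eta)(D-3)+\varepsilon(D/4-2)\geq K'$.

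As $D$ grows, $K'/K$ tends to a limit above $2+\varepsilon/17$. Fix $D$ with $K'/K\geq2+\varepsilon/20$. This fixes $\eta$, the alphabets of Theorem~\ref{thm:lc} for $\delta=\eta^3/50$, and $c$. Given $k\geq cK$, apply Lemma~\ref{lem:blow} to $\G^+_\Phi$ with $g=\lfloor k/(cK)\rfloor$. If $\val(\Phi)=1$, Lemma~\ref{lem:yes2} gives $\ghw(\HG)\leq k$. If $\val(\Phi)<\delta$, then
\[\fhw(\HG)\geq(2+\varepsilon/20)(k-cK)-1/2,\]
which exceeds $(2+10^{-8})k$ for all large $k$.
\end{proof}

\section{Applications}\label{sec:app}

Theorem~\ref{thm:beyond} limits every method that outputs a tree decomposition, whatever game or family of views defines it.

\begin{corollary}\label{cor:islands}
Assume {\em P}${}\neq{}${\em NP}, and fix $k\geq k_0$.
\begin{itemize}
\item[\em(1)] Every polynomial-time recognizable class that contains all hypergraphs with $\ghw\leq k$ also contains one with $\fhw>(2+10^{-8})k$.
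\item[\em(2)] Every polynomial-time algorithm that returns a tree decomposition of each hypergraph with $\ghw\leq k$ returns, for one of them, a decomposition of fractional width greater than $(2+10^{-8})k$.
\end{itemize}
\end{corollary}

\begin{proof}
A class violating (1) would decide the gap problem. An algorithm violating (2) would decide it too: run it within its time bound, check that the output is a tree decomposition, and compute the fractional width by linear programming.
\end{proof}

Part (2) has a direct reading in terms of data. View the hypergraph as a query with distinct relation symbols. It has a decomposition whose bags need at most $N^k$ tuples on every database with relations of size at most $N$. The decomposition returned by the algorithm has a bag on which, for suitable databases and arbitrarily large $N$, the projection of the query answer has more than $N^{2k}$ tuples~\cite{AGM}. This applies to hypertree, greedy, and soft decompositions, even if their bags are later covered fractionally. It is a statement about evaluation along one tree chosen from the hypergraph, and not a lower bound on query answering in general.

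Since $\fhw\leq\ghw$, it also follows that neither width has a polynomial-time 2-approximation on hypergraphs of width at most a large fixed $k$, unless P${}={}$NP. In particular, the approximation scheme of~\cite{GLPR} for bounded multi-intersections does not extend to arbitrary hypergraphs.

\section{Related Literature}\label{sec:related}

Gottlob, Mikl\'os, and Schwentick~\cite{GMS} proved NP-hardness of $\ghw\leq3$ and of the existence of tree projections. Fischl, Gottlob, and Pichler proved it for $\ghw\leq2$ and $\fhw\leq2$; see the extended version~\cite{GLPR}. These reductions concern exact width. We borrow their idea of carrying an assignment along a path in the bags of a matching, and of testing it with hyperedges that omit some nodes.

Indexing nodes by all subsets of an alphabet is the long code~\cite{BGS}. Decoding labels from a bias away from one half is in the spirit of Austrin, Guruswami, and H\aa stad~\cite{AGH}. Theorem~\ref{thm:lp} adapts the classical rounding for vertex cover~\cite{Hoch}. What we add is the hierarchy in which the carriers of each level enforce the tests of coarser levels, and the arguments of Section~\ref{sec:beyond}.

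On the algorithmic side, Marx~\cite{Marx} finds fractional width $O(k^3)$ in polynomial time for each fixed $k$. Korchemna et al.~\cite{KLSSX} improve this to $O(k\log^2k)$. Constant-factor hardness has recently been shown for treewidth~\cite{Bonnet}, and inapproximability of treewidth transfers to fractional hypertree width~\cite{IW}. That route needs unbounded width, because treewidth is tractable for each fixed value. It therefore does not restrict the fixed-width methods considered here.

\section{Conclusion and Future Work}\label{sec:conclusion}

We have shown that, unless P${}={}$NP, tractable decomposition methods lose a factor greater than two in the exponent on some queries of each large fixed width. When the tree and one anchor per variable are given, the threshold is exactly two.

We have not determined the threshold in general. For hypergraphs with $\ghw\leq k$, hypertree decompositions give width $3k+1$~\cite{AGG}, so as $k$ grows the best achievable ratio for fractional width lies between $2+10^{-8}$ and $3$. It would be interesting to know whether the rounding of Section~\ref{sec:anchored} can be combined with a greedy search for the tree to go below $3$.

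\begin{thebibliography}{99}
\bibitem{AGG} I.~Adler, G.~Gottlob, M.~Grohe. Hypertree width and related hypergraph invariants. \emph{European J. Combin.} 28, 2007.
\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.
\bibitem{AGM} A.~Atserias, M.~Grohe, D.~Marx. Size bounds and query plans for relational joins. \emph{SIAM J. Comput.} 42, 2013.
\bibitem{AGH} P.~Austrin, V.~Guruswami, J.~H\aa stad. $(2+\varepsilon)$-Sat is NP-hard. \emph{SIAM J. Comput.} 46, 2017.
\bibitem{BGS} M.~Bellare, O.~Goldreich, M.~Sudan. Free bits, PCPs, and nonapproximability: towards tight results. \emph{SIAM J. Comput.} 27, 1998.
\bibitem{Bonnet} \'E.~Bonnet. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558, 2026.
\bibitem{GoSh} N.~Goodman, O.~Shmueli. The tree projection theorem and relational query processing. \emph{J. Comput. System Sci.} 28, 1984.
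\bibitem{GLPR} G.~Gottlob, M.~Lanzinger, R.~Pichler, I.~Razgon. Complexity analysis of generalized and fractional hypertree decompositions. \emph{J. ACM} 68, 2021.
\bibitem{GLS} G.~Gottlob, N.~Leone, F.~Scarcello. Hypertree decompositions and tractable queries. \emph{J. Comput. System Sci.} 64, 2002.
\bibitem{GMS} G.~Gottlob, Z.~Mikl\'os, T.~Schwentick. Generalized hypertree decompositions: NP-hardness and tractable variants. \emph{J. ACM} 56, 2009.
\bibitem{GS} G.~Greco, F.~Scarcello. Greedy strategies and larger islands of tractability for conjunctive queries and constraint satisfaction problems. arXiv:1603.09617, 2016.
\bibitem{GM} M.~Grohe, D.~Marx. Constraint solving via fractional edge covers. \emph{ACM Trans. Algorithms} 11, 2014.
\bibitem{Hoch} D.~S.~Hochbaum. Approximation algorithms for the set covering and vertex cover problems. \emph{SIAM J. Comput.} 11, 1982.
\bibitem{IW} Instance-weighted fractional hypertree width: choices, separations, hardness, and approximation. arXiv:2612.20273, 2026.
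\bibitem{KLSSX} V.~Korchemna, D.~Lokshtanov, S.~Saurabh, V.~Surianarayanan, J.~Xue. Efficient approximation of fractional hypertree width. \emph{Proc. FOCS}, 2024.
\bibitem{Soft} M.~Lanzinger, C.~Okulmus, R.~Pichler, A.~Selzer, G.~Gottlob. Soft and constrained hypertree width. arXiv:2412.11669, 2024.
\bibitem{Marx} D.~Marx. Approximating fractional hypertree width. \emph{ACM Trans. Algorithms} 6, 2010.
\bibitem{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 1998.
\end{thebibliography}

\end{document}
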